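\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BO}[1]{\mathcal{O}\left(#1\right)}

\begin{document}

\begin{frontmatter}

\title{A short proof of the universal bound on the space complexity\\ of Directed Acyclic Graph computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Bilardi and De Stefani that $\BO{m/\log m+d}$ pebbles suffice for every DAG with $m\geq 2$ edges and maximum in-degree $d$. Earlier proofs of such bounds split the DAG recursively. The present one instead removes \emph{longest chains of edges} greedily. The values carried by the first few chains are stored, the others are recomputed, and the logarithm comes from the harmonic series. For a DAG with $n$ vertices, the resulting schedule uses at most $(1+o(1))\,m/\ln m+d$ pebbles and $n\,2^{\BO{m/\log^4 m}}$ moves, and a description of it can be computed in $\BO{n+m\log m}$ time.
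\end{abstract}

\end{frontmatter}

\section{Introduction}

The \emph{pebble game}~\cite{PH} measures the memory needed to run a straight-line program when values may be discarded and recomputed later. The program is represented by a Directed Acyclic Graph (DAG), and each pebble stands for a memory cell. The least number of pebbles with which every vertex can be reached is the \emph{pebbling number} of the DAG.

Hopcroft, Paul, and Valiant~\cite{HPV} proved that $n$-vertex DAGs of bounded in-degree have pebbling number $\BO{n/\log n}$. Paul, Tarjan, and Celoni~\cite{PTC} showed that this order is optimal. Strategies with bounds on the number of moves were given by Lengauer and Tarjan~\cite{LT} and by Loui~\cite{Loui}, whose \emph{layered partitions} yield $\BO{dn/\log n}$ pebbles for maximum in-degree $d$. Bilardi and De Stefani made the dependence on $d$ additive. Their main theorem~\cite[Theorem~8]{BD} constructs, in $\BO{(n+m)\log m}$ time, a schedule for any DAG with $m$ edges whose space $S$ and time $T$ satisfy
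\begin{equation}\label{eq:BD}
S\leq (2+o(1))\frac{m}{\log_2 m}+d,\qquad
T=\BO{\frac{d\log m}{d-1}\left(\frac{n\log_2^3 m}{m}\right)^{m/\log_2^3 m}}.
\end{equation}
The nontrivial range is $d\geq 2$ and $n>m/\log_2 m$. All these upper bounds are obtained by repeatedly cutting the DAG in two and accounting for the edges that are cut.

This work proves~\eqref{eq:BD} without cutting the DAG. View the edges as intervals along a topological ordering, and call a set of non-overlapping edges a \emph{chain}. Remove a longest chain, then a longest chain of what remains, and so on, and let $c_1,c_2,\ldots$ be their sizes. One pebble can serve all the edges of a chain in turn. We serve the first $b-1$ chains in this way, and recompute recursively the value carried by any other edge. Nested recomputations themselves form a chain, so the recursion has depth at most $c_b$ and uses about $b\,c_b$ pebbles. Since the $c_b$ add up to $m$, they cannot all be much larger than $m/(b\ln m)$, and the bound follows.

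The argument also lowers the constant $2$ in~\eqref{eq:BD} to $1/\ln 2<1.45$. To our knowledge, this use of chains is new. The other ingredients are not. Scanning a topological ordering while recomputing missing values goes back to~\cite{HPV,Loui}. Leaving permanent pebbles on vertices of large in-degree is the \emph{challenging vertices} idea of~\cite{BD}. The harmonic sum plays the role it has in the analysis of greedy set cover~\cite{Johnson,Lovasz}.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a DAG with $n$ vertices, at most $m$ edges, where $m\geq 2$, and in-degree at most $d$. We number the vertices $1,\ldots,n$ in topological order, so that every edge $(x,y)$ has its \emph{tail} $x$ smaller than its \emph{head} $y$. Hidden constants are absolute, and $o(1)$ denotes a function of $m$ alone.

A \emph{move} either removes a pebble or places one on a vertex all of whose predecessors are pebbled. (Sliding, which is allowed in~\cite{BD}, will not be needed.) A \emph{schedule} for $G$ is a sequence of moves that starts with no pebbles and pebbles every vertex at some point. Its \emph{space} $S$ is the largest number of pebbles in use at once, and its \emph{time} $T$ is its length. A schedule may be much longer than $G$. Thus, here as in~\cite{BD}, constructing it means computing the data from which a fixed recursive procedure generates the moves.

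\section{DAG chain decomposition}

A \emph{chain} is a set of edges that can be listed as $(x_1,y_1),\ldots,(x_k,y_k)$ with $y_i\leq x_{i+1}$ for all $i<k$. For $b=1,2,\ldots$, let $C_b$ be a chain with the most edges in $E\setminus(C_1\cup\cdots\cup C_{b-1})$, and let $c_b=|C_b|$. Once the edges are exhausted, $c_b=0$. We have $c_1\geq c_2\geq\cdots$ and $\sum_b c_b\leq m$. In particular, $c_b\leq m/b$.

\begin{lemma}\label{lem:chains}
For every integer $p\geq 1$ and real $q>p$, some integer $b\in[p,q]$ satisfies
\[
b\,c_b\leq \frac{m}{\ln(q/p)}.
\]
The chains and such a $b$ can be found in $\BO{n+m\log m}$ time.
\end{lemma}

\begin{proof}
Take the integer $b\in[p,q]$ that minimizes $b\,c_b$. Then
\[
m\;\geq\;\sum_{p\leq j\leq q}c_j\;\geq\; b\,c_b\sum_{p\leq j\leq q}\frac1j\;\geq\; b\,c_b\ln\frac qp .
\]

To extract a longest chain, use the textbook rule for interval scheduling. Starting from $t=1$, repeatedly take a remaining edge $(x,y)$ with $x\geq t$ and least $y$, and set $t=y$. By induction, the $i$-th edge taken ends no later than the $i$-th edge of any competing chain, so no chain is longer. Keep the edges, sorted by tail, at the leaves of a balanced tree whose nodes record the least head remaining below them. Each search or deletion then takes $\BO{\log m}$ time, and there are $\BO{m}$ of them over all chains. The topological sorting takes $\BO{n+m}$ time.
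\end{proof}

\section{From chain decomposition to pebbling schedules}

Fix an integer $b\geq 1$. Call the edges of $C_1,\ldots,C_{b-1}$ \emph{stored}. Let $W$ be the set of vertices of in-degree greater than $\sqrt b$, so that $|W|\leq m/\sqrt b$. For $0\leq u\leq v$, let
\[
K(u,v)=\{x : \text{some stored edge }(x,y)\text{ has } x\leq u<y\leq v\}.
\]
Each chain contributes at most one vertex, so $|K(u,v)|\leq b-1$. The whole schedule is generated by the following procedure.

\medskip
\noindent\textsc{Sweep}$(v)$

\noindent Let $P$ be the set of vertices pebbled when this call starts. In rounds $u=1,\ldots,v$:
\begin{itemize}
\item If $u$ has no pebble, call \textsc{Sweep}$(x)$ for each unstored edge $(x,u)$, and then pebble $u$.
\item Remove all pebbles outside $P\cup W\cup K(u,v)\cup\{v\}$.
\end{itemize}

\begin{lemma}\label{lem:sweep}
Started with no pebbles, \textsc{Sweep}$(n)$ is a schedule for $G$ with
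\[
S\leq b\,c_b+b+\frac{2m}{\sqrt b}+d,\qquad T\leq 2n(m+1)^{c_b}.
\]
\end{lemma}

\begin{proof}
\emph{Correctness.} The recursion terminates because $x<u\leq v$. A call \textsc{Sweep}$(v)$ places pebbles only on $1,\ldots,v$ and removes none from $P\cup W$. Since $K(v,v)=\emptyset$, it returns with $v$ pebbled and with no other new pebble outside $W$.

We have $K(0,v)=\emptyset$ and $K(u,v)\subseteq K(u-1,v)\cup\{u\}$. By induction on $u$, all of $K(u-1,v)$ is therefore pebbled when round $u$ starts. This set contains the tail of every stored edge into $u$, and the recursive calls supply the other predecessors of $u$. Thus every placement is legal. The outermost call reaches every vertex.

\emph{Depth.} If the call made for an edge $(x,u)$ makes a call for an edge $(x',u')$, then $u'\leq x$. The edges of the inner calls active at any moment thus form a chain of unstored edges. By the choice of $C_b$, there are at most $c_b$ of them.

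\emph{Space.} At any moment, charge each pebble outside $W$ to the innermost active call that started before the pebble was placed. A call \textsc{Sweep}$(v)$ in round $u$ can be charged only for $K(u-1,v)$ and, if it found $u$ unpebbled, for $u$ and its predecessors. So the outermost call is charged at most $b+d$.

An inner call visits only vertices that the outermost call has already passed, and those in $W$ are still pebbled. Any vertex it finds unpebbled therefore has in-degree at most $\sqrt b$, so the call is charged at most $b+\sqrt b$. Hence
\[
S\leq |W|+(b+d)+c_b\bigl(b+\sqrt b\bigr),
\]
and both $|W|$ and $c_b\sqrt b$ are at most $m/\sqrt b$.

\emph{Time.} A call is determined by the sequence of at most $c_b$ edges that leads to it, so there are at most $(m+1)^{c_b}$ calls. Each makes at most $n$ placements of its own, and there are no more removals than placements.
\end{proof}

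\section{The general bound on the pebbling number}

\begin{theorem}[Universal bound on space]\label{thm:main}
Every DAG with $n$ vertices, at most $m$ edges ($m\geq 2$), and in-degree at most $d$ has a schedule with
\[
S\leq (1+o(1))\frac{m}{\ln m}+d,\qquad T\leq n\,2^{\BO{m/\log^4 m}}.
\]
A description of the schedule can be computed in $\BO{n+m\log m}$ time.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2 m\rceil$. Only finitely many $m$ have $m\leq L^6$, and for them Lemma~\ref{lem:sweep} with $b=m+1$ gives $S\leq \BO{1}+d$ and $T\leq 2n$. Otherwise, take $b$ from Lemma~\ref{lem:chains} with $p=L^4$ and $q=m/L^2$. Lemma~\ref{lem:sweep} gives
\[
S\leq \frac{m}{\ln m-6\ln L}+\frac{3m}{L^2}+d .
\]
Moreover, $c_b\leq b\,c_b/L^4=\BO{m/L^5}$, so $T\leq 2n(m+1)^{c_b}=n\,2^{\BO{m/L^4}}$. The schedule is described by the ordering, the stored edges, and $W$. These are obtained in the stated time from Lemma~\ref{lem:chains} and the in-degrees.
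\end{proof}

\section{Comparison with previous proofs}

Theorem~\ref{thm:main} implies every part of~\eqref{eq:BD}. This is immediate for the construction time, and for the space because $m/\ln m<1.45\,m/\log_2 m$. If $n\leq m/\log_2 m$, pebbling each vertex once meets the space bound with the fewest moves possible. Otherwise, put $N=m/\log_2^3 m$. For large $m$ we have $n/N\geq 2$, so the power in~\eqref{eq:BD} is
\[
(n/N)^N\geq n\,2^{N-1}/N,
\]
whereas Theorem~\ref{thm:main} gives $T\leq n\,2^{o(N)}$.

\paragraph{Chains vs.\ partitions of the vertices}
The closest earlier proofs are Loui's~\cite{Loui} (see also the account in~\cite[Section~6]{BD}) and that of Bilardi and De Stefani. Both first prove a decomposition lemma: splitting at widest cuts produces few blocks of small total width. They then build a schedule block by block. In~\cite{BD}, this involves sharing a budget among sub-DAGs, splicing modified schedules, merging small blocks to control the time, and transforming the schedule once more for the challenging vertices.

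None of these steps occurs above. The two properties required of the stored edges hold by definition: fewer than $b$ of them pass over any gap of the ordering, and the other edges contain no chain longer than $c_b$. Space and time are both read off the recursion depth, and large in-degrees are handled by the presence of $W$ in the removal rule.

\paragraph{The leading constant}
Partitions do give a better constant. For $d\leq\log_2 m$, the intermediate result~\cite[Theorem~6]{BD} has leading term $m/\log_2 m$, which Theorem~\ref{thm:main} does not reach. Although~\eqref{eq:BD} does not require it, that term can be recovered for every $d$ by running \textsc{Sweep} on a partition in the style of~\cite{Loui,BD}.

Let $m$ be large and $r=\lfloor\log_2(m/L^5)\rfloor$. The \emph{width} of a block of consecutive vertices is the largest number of its internal edges that pass over one gap. Starting from the single block $V$, perform $r$ stages, each of which cuts every block with two or more vertices at a widest gap. No edge is cut twice, so at the start of some stage the widths sum to at most $m/r$. Store the edges inside the blocks of that stage, and let $W$ consist of the vertices of in-degree greater than $L^2$.

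The active calls of \textsc{Sweep} are now at vertices of distinct blocks, of which there are at most $2^r$, and $|K(u-1,v)|$ is at most the width of the block of $u$. The proof of Lemma~\ref{lem:sweep} then gives
\[
S\leq \frac mr+\frac{m}{L^2}+2^r(L^2+1)+d=(1+o(1))\frac{m}{\log_2 m}+d
\]
and $T\leq 2n(m+1)^{2^r}=n\,2^{\BO{m/L^4}}$.

\section{Conclusion}

We derived the $\BO{m/\log m+d}$ bound of Bilardi and De Stefani, with its guarantees on moves and construction time, from one greedy rule and one recursive procedure. Chains measure both costs of a schedule. Storing a chain takes one pebble at each level of the recursion, and the longest chain left unstored bounds the number of levels. The harmonic series provides a point at which the product of the two is at most $(1+o(1))\,m/\ln m$.

\end{document}
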